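\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\TT}{T_{\mathrm{eff}}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{task}{Task}

\title{A Short Proof That Transformers Learn Causal Structure with Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To predict the next token, a transformer must find out which positions of its input depend on which. Nichani, Damian and Lee proved that gradient descent on a simplified two-layer transformer does so: the first layer converges to the latent causal graph, and the loss approaches its optimal value. We give a short, self-contained proof of their theorem, with the same model, algorithm and assumptions. The main observation is that the margin by which the gradient prefers the true parent is exactly a mean squared distance. This identity replaces the strong data processing inequality. One gradient estimate then serves both layers, and one variance bound supplies all of the concentration. The proof also shows that a single step per layer is enough, and improves the excess loss from $\log T/\TT^{c\gamma}$ to $\log T\cdot\log^3\TT/\sqrt{\TT}$, where $\TT$ is the effective sequence length. A brief further argument covers arbitrarily small learning rates.
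\end{abstract}

\section{Introduction}

Transformers~\cite{vaswani} can learn from their context. A basic mechanism behind this ability is the \emph{induction head}~\cite{olsson}, a circuit of two attention layers. One layer tags each token with its predecessor. The other finds the tokens whose tag matches the current token and copies them to the output.

Nichani, Damian and Lee~\cite{NDL} explained how training produces such circuits. In their task, each token is drawn conditionally on a parent token. The parent relation is a hidden forest shared by all sequences, while the transition matrix changes from one sequence to the next. Their main theorem states that stage-wise gradient descent writes the forest into the first attention layer and nearly minimizes the loss. Induction heads are the case in which the forest is a path.

The mechanism is simple, but the proof takes more than twenty-five lemmas spread over five appendices. It uses spectral estimates for Markov chains on trees, a strong data processing inequality~\cite{cohen}, a family of $f$-divergences designed for the second layer, and separate concentration bounds for several ratios of softmax sums. This leads to our question:
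\begin{center}
\textbf{What is needed to prove that a transformer learns the causal graph?}
\end{center}

\subsection{Our Contributions}

We prove the main theorem of~\cite{NDL} in a stronger form (Theorem~\ref{thm:main}). The proof consists of six short lemmas and quotes no result from that paper.
\begin{itemize}
\item The gradient is largest at the parent because of a polarization identity (Lemma~\ref{lem:gap}). We need no data processing inequality, spectral gap or common ancestors.
\item The updates of the two layers are read off from the same matrix, which we estimate once (Lemma~\ref{lem:grad}). One step per layer then suffices, so there is no trajectory to follow.
\item The prediction is close to a mixture of the true transition and the stationary measure (Lemma~\ref{lem:pred}). This estimate and the previous one rest on a single variance bound (Lemma~\ref{lem:var}). The exponent in the resulting rate does not depend on the prior.
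\item The simplification does not depend on taking large steps. The same lemmas handle arbitrarily small learning rates (Theorem~\ref{thm:small}), still without an $f$-divergence analysis of the second layer.
\end{itemize}

\subsection{Related Work}

\paragraph{Learning Causal Structure.} The setting and the theorem are due to~\cite{NDL}, and we keep several of their ideas. These are the idealized gradient and its reading as a $\chi^2$-mutual information, the symmetry that reduces the second layer to a scalar, and the near-uniformity of attention at the roots. The limiting formula for the prediction appears in their Appendix~H, and the first half of our Appendix~\ref{app:small} follows their multi-step argument for the first layer. Whatever we use is proved here.

We know of no other proof of their theorem. Later analyses change the model or the conclusion. Chen et al.~\cite{chen} study $n$-gram data with a richer architecture. Cheng et al.~\cite{cheng} allow several parents, and train one attention layer on an information-theoretic objective. Musat et al.~\cite{musat} use symmetry to confine training to a low-dimensional subspace. D'Angelo et al.~\cite{dangelo} show that an induction head with finite weights interpolates between $n$-gram estimators of different orders; the mixture in Lemma~\ref{lem:pred} is an instance of that effect.

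\paragraph{Large Gradient Steps.} Analyzing one large step is a standard device in the theory of feature learning~\cite{ba,damian}. Bietti et al.~\cite{bietti} and Edelman et al.~\cite{edelman} study induction heads through a few steps on modified or linear models, and Wang et al.~\cite{wang} take one step per layer on a compositional task. The finite-sample sketch in~\cite[Appendix~I]{NDL} also takes one step on the second layer, but relies on the full population analysis of that paper.

\section{Setup}

\subsection{Transformer Architecture}

Write $\Sm(u)_i=e^{u_i}/\sum_je^{u_j}$ for the softmax. Its Jacobian at $u$ is $J(\Sm(u))$, where $J(w)=\diag(w)-ww^\top$. For a lower triangular $A\in\R^{T\times T}$, we regard row $i$ as a vector $A_i\in\R^i$, and $\Sm(A)$ is the lower triangular matrix with rows $\Sm(A_i)$. The all-ones vector in $\R^k$ is $1_k$.

We use the reduced model of~\cite{NDL}. Its parameters $\theta=(A^{(1)},A^{(2)})$ are a lower triangular $A^{(1)}\in\R^{T\times T}$ and a matrix $A^{(2)}\in\R^{S\times S}$. Given $s_{1:T}\in[S]^T$, let $X\in\R^{T\times S}$ have rows $e_{s_1},\dots,e_{s_T}$. The output is the probability vector
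\begin{equation}\label{eq:model}
f_\theta(s_{1:T})=X^\top\Sm\Big(\Sm(A^{(1)})\,X\,{A^{(2)}}^\top e_{s_T}\Big).
\end{equation}

\subsection{Problem Setup}

Fix a forest on $[T]$. Each position $i$ is either a root or has one parent $p(i)<i$. The set of roots is $\calR$, and $T\in\calR$. Fix also a prior $P_\pi$ on irreducible, aperiodic transition matrices over $[S]$. We write $\pi_s=\pi(\cdot\mid s)$, and $\mu$ denotes the stationary measure of $\pi$.

\begin{task}[\cite{NDL}]\label{task}
Sample $\pi\sim P_\pi$. Generate $s_1,\dots,s_{T-1}$ in order, with $s_i\sim\mu$ at a root and $s_i\sim\pi(\cdot\mid s_{p(i)})$ elsewhere. Choose $s_T$ uniformly from $[S]$, independently of everything else. The target has law $\pi(\cdot\mid s_T)$.
\end{task}

The training loss is the cross entropy with a perturbation $\epsilon>0$, and the benchmark is the entropy of the target:
\begin{equation}\label{eq:loss}
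\begin{aligned}
L(\theta)&=-\E\sum_{y\in[S]}\pi(y\mid s_T)\log\big(f_\theta(s_{1:T})_y+\epsilon\big),\\
L^*&=-\E\sum_{y\in[S]}\pi(y\mid s_T)\log\pi(y\mid s_T).
\end{aligned}
\end{equation}

\section{Main Results}

\subsection{Training Algorithm}

The layers are trained one after the other on the population loss. Algorithm~\ref{alg} and the two assumptions below are those of~\cite{NDL}.

\begin{algorithm}[h]
\caption{Stage-wise gradient descent}\label{alg}
\begin{algorithmic}
\State Start from $A^{(1)}=0$ and $A^{(2)}=\beta_0I_S$.
\State Repeat $\tau_1$ times: $A^{(1)}\gets A^{(1)}-\eta_1\nabla_{A^{(1)}}L(\theta)$. \Comment{Stage 1}
\State Repeat $\tau_2$ times: $A^{(2)}\gets A^{(2)}-\eta_2\nabla_{A^{(2)}}L(\theta)$. \Comment{Stage 2}
\State Return the final parameters $\hat\theta=(\hat A^{(1)},\hat A^{(2)})$.
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{as:prior}
For some $\gamma>0$, the prior has the following properties.
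\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Almost surely, every entry of $\pi$ exceeds $\gamma/S$.
\item Almost surely, $\sum_s\|\pi_s-\mu\|_2^2\ge\gamma^2/S$.
\item The law of $\pi$ is invariant under relabeling the alphabet.
\item Every entry of $\pi$ has mean $1/S$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:roots}
The fraction of roots $r=|\calR|/T$ is at most $1-\gamma$.
\end{assumption}

As in~\cite{NDL}, the symbols $\lesssim$ and $O(\cdot)$ hide factors that are polynomial in $S$ and $\gamma^{-1}$ and depend on nothing else.

\subsection{Main Theorem}

\begin{definition}[Effective Sequence Length]
Call a node without children a leaf. Then $\TT$ is $T$ divided by the largest number of leaves in a tree of the forest.
\end{definition}

We use the constants
\begin{equation}\label{eq:constants}
\Delta=\frac{\gamma^4}{2S^4},\qquad
\eta_1^*=\frac{4T^2\log T}{\Delta\beta_0},\qquad
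\eta_2^*=\frac{S\log\TT}{\gamma^2\Delta}.
\end{equation}

\begin{theorem}[Guarantee for Algorithm~\ref{alg}]\label{thm:main}
Suppose that Assumptions~\ref{as:prior} and~\ref{as:roots} hold and that $\TT\ge\mathrm{poly}(\gamma^{-1},S)$. Let $\epsilon=\TT^{-1/2}$ and $0<\beta_0\le\epsilon$. With $\eta_1=\eta_1^*$, $\eta_2=\eta_2^*$ and $\tau_1=\tau_2=1$,
\[
|L(\hat\theta)-L^*|\lesssim\frac{\log T\cdot\log^3\TT}{\sqrt{\TT}}
\qquad\text{and}\qquad
\Sm(\hat A^{(1)})_{i,p(i)}\ge1-\frac1T\quad\text{for all }i\notin\calR.
\]
\end{theorem}

Theorem~1 of~\cite{NDL} has the same hypotheses. It asserts that some choice of $\epsilon,\eta_1,\eta_2,\tau_1,\tau_2$ gives $L(\hat\theta)-L^*\lesssim\log T/\TT^{c\gamma}$, for an absolute constant $c>0$, and attention $1-O(1/T)$ on every parent. Since $\gamma<1$ and $\log^3\TT\lesssim\TT^{1/6}$, this follows from Theorem~\ref{thm:main} with $c=1/3$. Our $\epsilon$ is the one used in their proof, and our range of $\beta_0$ contains theirs.

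Their out-of-distribution guarantee~\cite[Theorem~2]{NDL} follows from the next bound and Markov's inequality.

\begin{theorem}[Prediction for Other Transitions]\label{thm:ood}
Let $\hat\theta$ be as in Theorem~\ref{thm:main}. Generate $s_{1:T}$ as in Task~\ref{task} from any fixed $\tilde\pi$ whose entries are at least $\gamma/S$. Then
\[
\E\big\|f_{\hat\theta}(s_{1:T})-\tilde\pi(\cdot\mid s_T)\big\|_1\lesssim\frac{\log T\cdot\log^2\TT}{\sqrt{\TT}}.
\]
\end{theorem}

\section{Proof Sketch}

The complete proof is in Appendices~\ref{app:conc} and~\ref{app:dyn}. By symmetry, $A^{(2)}$ always acts as a multiple $\beta I_S$ of the identity. The loss then depends on $W=\Sm(A^{(1)})$ and $\beta$ only through the product $\beta W$. Hence one matrix, the gradient with respect to this product, drives both stages.

\subsection{Stage 1: Finding the Parents}

Let $k_s(y)=\pi(y\mid s)/\mu(y)-1$. For small $\beta$, entry $(i,j)$ of the negative gradient is approximately proportional to $\E[k_{s_j}(s_i)]$. This vanishes when $i<T$ is a root. When $i$ has a parent and $j<i$, averaging over $s_i$ turns it into an inner product in $L^2(\mu)$, and so
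\[
\E\big[k_{s_{p(i)}}(s_i)\big]-\E\big[k_{s_j}(s_i)\big]=\frac12\,\E\big\|k_{s_{p(i)}}-k_{s_j}\big\|_{L^2(\mu)}^2 .
\]
Tokens at two distinct positions take every pair of values with probability bounded below. The right side is therefore bounded below for $j\ne p(i)$, and one large step makes $i$ attend to its parent.

\subsection{Stage 2: Sharpening the Prediction}

The derivative in $\beta$ is the average of the same matrix against $W$. After stage 1 this average selects the entries at the parents, so one step makes $\beta$ large. The prediction concentrates around
\[
(1-\rho)\,\pi(\cdot\mid s_T)+\rho\,\mu,\qquad\text{where }\rho\lesssim e^{-\gamma\beta/2}.
\]
The error of this approximation grows only linearly in $\beta$. We can thus afford $\beta\ge\gamma^{-1}\log\TT$, which removes $\gamma$ from the exponent.

\section{Small Learning Rates}

The theorem of~\cite{NDL} leaves the learning rates free to be chosen, but its proof also applies when they are small. Our lemmas cover that regime as well.

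\begin{theorem}\label{thm:small}
Keep the hypotheses of Theorem~\ref{thm:main} and its choice of $\epsilon$ and $\beta_0$. Take any $0<\eta_1\le\eta_1^*$ and $0<\eta_2\le1$, and let $\tau_1=\lceil\eta_1^*/\eta_1\rceil$. For some $1\le\tau_2\lesssim\TT^{1/4}/\eta_2$,
\[
|L(\hat\theta)-L^*|\lesssim\frac{\log T}{\TT^{1/5}}
\qquad\text{and}\qquad
\Sm(\hat A^{(1)})_{i,p(i)}\ge1-\frac1T\quad\text{for all }i\notin\calR.
\]
\end{theorem}

The proof, in Appendix~\ref{app:small}, needs no further concentration. As a function of $\beta$, the excess loss has a bounded second derivative and is uniformly close to a function that decays exponentially. Its derivative must therefore stay negative until its value is small.

\appendix

\section{Concentration}\label{app:conc}

Throughout, $\epsilon=\TT^{-1/2}$ and $\ell=\log\TT\ge1$. Note that $1/T\le\epsilon^2$. We write $\E_X$ and $\Var_X$ for the mean and variance given $\pi$ and $s_T$. Under this conditioning each $s_i$ with $i<T$ has law $\mu$. Assumption~\ref{as:prior} forces $\gamma<1$ and $S\ge2$. Since $\mu$ is an average of the rows of $\pi$,
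\[
\gamma/S\le\mu(s)\le1-\gamma/2\qquad\text{for all }s.
\]
These bounds and the next lemma hold for every $\pi$ with entries at least $\gamma/S$.

\begin{lemma}[Variance of local averages]\label{lem:var}
For each $i$, let $Y_i\in[0,1]$ be a function of $(s_{p(i)},s_i)$, or of $s_i$ alone if $i\in\calR$. Then $\Var_X\big(\frac1T\sum_iY_i\big)\le3\epsilon^2/\gamma$.
\end{lemma}

\begin{proof}
Different trees are independent. Let $i$ and $j$ lie in one tree, with $i$ deeper than $j$ by $m\ge1$ levels. Condition on the tokens of that tree down to the level of $j$. This fixes $Y_j$, and $s_{p(i)}$ is obtained from a fixed token by $m-1$ steps of $\pi$. All rows of $\pi$ share mass $\gamma$, so each step contracts total variation by a factor $1-\gamma$ (Doeblin's argument). The conditional law of $s_{p(i)}$ is thus within $(1-\gamma)^{m-1}$ of $\mu$, and the conditional mean of $Y_i$ is within $(1-\gamma)^{m-1}$ of $\E_XY_i$. Hence $|\Cov_X(Y_i,Y_j)|\le(1-\gamma)^{m-1}$.

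Nodes on one level of a tree have disjoint subtrees, each containing a leaf. So a level has at most $T/\TT=\epsilon^2T$ nodes, and for every $i$,
\[
\sum_j|\Cov_X(Y_i,Y_j)|\le\epsilon^2T\Big(1+2\sum_{m\ge1}(1-\gamma)^{m-1}\Big)\le\frac{3\epsilon^2T}{\gamma}.
\]
Sum over $i$ and divide by $T^2$.
\end{proof}

\section{Analyzing the Dynamics}\label{app:dyn}

\subsection{Gradient Computations}

Let $W=\Sm(A^{(1)})$, and suppose that $A^{(2)}=\beta I_S+\alpha1_S1_S^\top$, as is the case at initialization. Changing $\alpha$ shifts all logits of the outer softmax in~\eqref{eq:model} equally and has no effect. The output $f=f_\theta(s_{1:T})$ is therefore
\begin{equation}\label{eq:f}
f=\sum_iv_ie_{s_i},\qquad v=\Sm(\beta z),\qquad z_i=\sum_{j\le i}W_{ij}\ind(s_j=s_T)\in[0,1].
\end{equation}

Training preserves this form of $A^{(2)}$. By Assumption~\ref{as:prior}(iii), $L$ is unchanged when $A^{(2)}$ is conjugated by a permutation matrix. At a point of the above form, $\nabla_{A^{(2)}}L$ is thus fixed by all such conjugations, so it is a combination of $I_S$ and $1_S1_S^\top$. Its entries sum to $\partial_\alpha L=0$ and its trace is $\partial_\beta L$. Hence it equals $\frac{\partial_\beta L}{S-1}\big(I_S-\frac1S1_S1_S^\top\big)$.

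By~\eqref{eq:f}, $L$ is a function of $M=\beta W$, through the logits $u_i=\sum_{j\le i}M_{ij}\ind(s_j=s_T)$. Put $G_{ij}=-T\,\partial L/\partial M_{ij}$ for $j\le i$. By the chain rule, the updates in the two stages are
\begin{equation}\label{eq:updates}
A^{(1)}_i\gets A^{(1)}_i+\frac{\eta_1\beta_0}{T}J(W_i)G_i,
\qquad\qquad
\beta\gets\beta+\frac{\eta_2}{S-1}\cdot\frac1T\sum_iW_i^\top G_i .
\end{equation}
To compute $G$, write
\begin{equation}\label{eq:lse}
\log(f_y+\epsilon)=\log\sum_i\big(\ind(s_i=y)+\epsilon\big)e^{u_i}-\log\sum_ie^{u_i}
\end{equation}
and differentiate:
\begin{equation}\label{eq:G}
G_{ij}=\E\bigg[\ind(s_j=s_T)\;Tv_i\,\bigg(\sum_y\pi(y\mid s_T)\frac{\ind(s_i=y)+\epsilon}{f_y+\epsilon}-1\bigg)\bigg].
\end{equation}
We compare $G$ with the idealized gradient
\[
g_{ij}=\E\big[\ind(s_j=s_T)\,k_{s_T}(s_i)\big],\qquad\text{where }k_s(y)=\frac{\pi(y\mid s)}{\mu(y)}-1.
\]
Note that $|g_{ij}|\le S/\gamma$.

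\begin{lemma}[Gradient at small $\beta$]\label{lem:grad}
If $0\le\beta\le\epsilon$, then $|G_{ij}-g_{ij}|\lesssim\epsilon$ for every $A^{(1)}$ and all $j\le i$.
\end{lemma}

\begin{proof}
The logits lie in $[0,\epsilon]$, so $Tv_i=1+O(\epsilon)$. Fix $y$, and let $x=f_y+\epsilon$ and $m=\mu(y)$. Then $x=\frac1T\sum_i\ind(s_i=y)+O(\epsilon)$. This average has conditional mean $m+O(1/T)$, so Lemma~\ref{lem:var} gives $\E_X(x-m)^2\lesssim\epsilon^2$. Since $x\ge\epsilon$ and $m\ge\gamma/S$,
\[
\E_X\Big|\frac1x-\frac1m\Big|=\E_X\Big|\frac{m-x}{m^2}+\frac{(m-x)^2}{m^2x}\Big|\lesssim\epsilon+\frac{\epsilon^2}{\epsilon}=2\epsilon.
\]
In~\eqref{eq:G}, replace $1/(f_y+\epsilon)$ by $1/\mu(y)$, then $Tv_i$ by $1$, and then the remaining $\epsilon$ by $0$. Each replacement costs $O(\epsilon)$, because the other factors are $O(1)$. The result is $g_{ij}$.
\end{proof}

\begin{lemma}[The parent has the largest entry]\label{lem:gap}
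If $i<T$ is a root, then $g_i=0$. If $i\notin\calR$, then $g_{i,p(i)}\ge2\Delta$, and $g_{i,p(i)}-g_{ij}\ge2\Delta$ for all $j\le i$ with $j\ne p(i)$.
\end{lemma}

\begin{proof}
Let $j\le i<T$. As $s_T$ is uniform and independent of the rest, $g_{ij}=\frac1S\E[k_{s_j}(s_i)]$. In particular $g_{ii}=\frac1S(\E\tr\pi-1)=0$, by Assumption~\ref{as:prior}(iv).

Now let $j<i$ and fix $\pi$. Write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$. Each $k_s$ has mean zero under $\mu$, which proves the claim for roots. Otherwise let $p=p(i)$. Given the earlier tokens, $s_i$ has density $1+k_{s_p}$ with respect to $\mu$. Thus
\[
\E_X[k_{s_j}(s_i)]=\E_X\langle k_{s_j},k_{s_p}\rangle_\mu .
\]
For $j=p$ this equals
\[
\chi:=\sum_s\mu(s)\|k_s\|_\mu^2\ge\frac\gamma S\sum_s\|\pi_s-\mu\|_2^2\ge\frac{\gamma^3}{S^2}.
\]
Hence $g_{ip}-g_{ii}=g_{ip}\ge\gamma^3/S^3\ge2\Delta$.

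For $j\ne p$, both $s_j$ and $s_p$ have law $\mu$. Given the earlier of the two, the later takes each value with probability at least $\gamma/S$. Their joint law is therefore at least $\frac\gamma S\,\mu\otimes\mu$, and
\[
\chi-\E_X\langle k_{s_j},k_{s_p}\rangle_\mu
=\frac12\E_X\|k_{s_j}-k_{s_p}\|_\mu^2
\ge\frac{\gamma}{2S}\sum_{s,s'}\mu(s)\mu(s')\|k_s-k_{s'}\|_\mu^2
=\frac\gamma S\,\chi .
\]
The last equality uses $\sum_s\mu(s)k_s=0$, which is stationarity. Averaging over $\pi$ and dividing by $S$ gives $g_{ip}-g_{ij}\ge\gamma^4/S^4=2\Delta$.
\end{proof}

\subsection{The First Layer (Stage 1)}

Since $\TT\ge\mathrm{poly}(\gamma^{-1},S)$, the error in Lemma~\ref{lem:grad} is at most $\Delta/2$. At $\beta=\beta_0$ and for every $A^{(1)}$, we therefore have
\begin{equation}\label{eq:margin}
G_{i,p(i)}-G_{ij}\ge\Delta\quad(i\notin\calR,\ j\ne p(i)),
\qquad\quad
\|G_i\|_\infty\lesssim\epsilon\quad(i\in\calR,\ i<T).
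\end{equation}
Call $W$ \emph{aligned} if
\begin{equation}\label{eq:aligned}
W_{i,p(i)}\ge1-\frac1T\quad(i\notin\calR),
\qquad\quad
\Big\|W_i-\frac{1_i}{i}\Big\|_1\lesssim\frac{\epsilon T\log T}{i}\quad(i\in\calR,\ i<T).
\end{equation}

\begin{lemma}[Output of stage 1]\label{lem:stage1}
After one step with $\eta_1=\eta_1^*$, the matrix $W$ is aligned.
\end{lemma}

\begin{proof}
Initially $W_i=1_i/i$, so $J(W_i)G_i$ equals $G_i/i$ up to a multiple of $1_i$. By~\eqref{eq:constants} and~\eqref{eq:updates}, the new row is
\[
W_i=\Sm\Big(\frac{4T\log T}{\Delta\,i}\,G_i\Big).
\]
If $i\notin\calR$, then by~\eqref{eq:margin} the logit of the parent exceeds every other logit by at least $4\log T$. So $1-W_{i,p(i)}\le T\cdot T^{-4}$. For roots, combine~\eqref{eq:margin} with the bound $\|\Sm(u)-\Sm(0)\|_1\le2\|u\|_\infty$. This bound holds because $\|J(w)u\|_1=\sum_jw_j|u_j-w^\top u|\le2\|u\|_\infty$ for every probability vector $w$.
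\end{proof}

\subsection{The Second Layer (Stage 2)}

\begin{lemma}[Output of stage 2]\label{lem:stage2}
If $W$ is aligned, the first step of stage 2 increases $\beta$. With $\eta_2=\eta_2^*$, it gives $\ell/\gamma\le\beta\lesssim\ell$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:grad}, $\frac1T\sum_iW_i^\top G_i=\frac1T\sum_iW_i^\top g_i+O(\epsilon)$. Every term $W_i^\top g_i$ is $O(1)$, including the one with $i=T$. By Lemma~\ref{lem:gap}, the other roots contribute zero. There are at least $\gamma T$ non-roots, and each has $W_i^\top g_i\ge2\Delta-O(1/T)$. Hence, for $\TT\ge\mathrm{poly}(\gamma^{-1},S)$,
\[
\gamma\Delta\le2\gamma\Delta-O(\epsilon)\le\frac1T\sum_iW_i^\top G_i\lesssim1 .
\]
Substitute this into~\eqref{eq:updates}.
\end{proof}

It remains to describe the prediction. Given $\pi$, $s_T=s$ and $\beta\ge0$, define
\begin{gather*}
a=(1-r)\mu(s)(1-e^{-\beta}),\qquad b=(1-r)e^{-\beta}+re^{-\beta(1-\mu(s))},\\
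\rho=\frac{b}{a+b},\qquad q_\beta=(1-\rho)\pi_s+\rho\mu .
\end{gather*}
Let $D(\beta)=\E\KL(\pi_{s_T}\,\|\,q_\beta)$, where the mean is over $\pi$ and $s_T$. We have $a+b\ge(1-r)\mu(s)\ge\gamma^2/S$ and $b\le e^{-\gamma\beta/2}$, and the entries of $\pi_s$ and $q_\beta$ are at least $\gamma/S$. It follows that
\begin{equation}\label{eq:bias}
\|q_\beta-\pi_s\|_1\le2\rho\lesssim e^{-\gamma\beta/2}\qquad\text{and}\qquad0\le D(\beta)\lesssim e^{-\gamma\beta/2}.
\end{equation}

\begin{lemma}[The prediction is a mixture]\label{lem:pred}
Let $W$ be aligned and $\beta\ge0$. For every $\pi$ with entries at least $\gamma/S$ and every value $s$ of $s_T$,
\begin{equation}\label{eq:pred}
\E_X\|f-q_\beta\|_1\lesssim(1+\beta)\,\epsilon\,\ell\log T .
\end{equation}
Moreover,
\begin{equation}\label{eq:lossapprox}
|L(\theta)-L^*-D(\beta)|\lesssim(1+\beta)\,\epsilon\,\ell^2\log T .
\end{equation}
\end{lemma}

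\begin{proof}
\emph{Scores.} Put $z_i^*=\ind(s_{p(i)}=s)$ for $i\notin\calR$ and $z_i^*=\mu(s)$ for $i\in\calR$. At a non-root, $|z_i-z_i^*|\le1/T$. At a root $i<T$, the frequency $\frac1i\sum_{j\le i}\ind(s_j=s)$ has mean $\mu(s)$. Its standard deviation is $O(\epsilon T/i)$, by Lemma~\ref{lem:var} with $Y_j=0$ for $j>i$. Together with~\eqref{eq:aligned}, this gives $\E_X|z_i-z_i^*|\lesssim\epsilon T\log T/i$. For $i\le\epsilon T$ and for $i=T$ we use $|z_i-z_i^*|\le1$ instead. Thus
\begin{equation}\label{eq:scores}
\frac1T\sum_i\E_X|z_i-z_i^*|\lesssim\epsilon+\epsilon\log T\sum_{\epsilon T<i\le T}\frac1i\lesssim\epsilon\,\ell\log T .
\end{equation}

\emph{Prediction.} By~\eqref{eq:f}, $f=N/\|N\|_1$, where we define
\[
N=\frac1T\sum_ie^{\beta(z_i-1)}e_{s_i},\qquad
N^*=\frac1T\sum_ie^{\beta(z_i^*-1)}e_{s_i},\qquad
\bar N=a\pi_s+b\mu .
\]
The map $x\mapsto e^{\beta(x-1)}$ is $\beta$-Lipschitz on $[0,1]$, so~\eqref{eq:scores} gives $\E_X\|N-N^*\|_1\lesssim\beta\epsilon\ell\log T$. The $i$th summand of $N^*$ has mean $(1-e^{-\beta})\mu(s)\pi_s+e^{-\beta}\mu$ at a non-root, and $e^{-\beta(1-\mu(s))}\mu$ at a root $i<T$. Hence $\E_XN^*=\bar N+O(1/T)$. Lemma~\ref{lem:var}, applied to each coordinate, now gives $\E_X\|N^*-\bar N\|_1\lesssim\epsilon$. Since $\|\bar N\|_1=a+b\ge\gamma^2/S$, the bound~\eqref{eq:pred} follows from
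\[
\|f-q_\beta\|_1=\bigg\|\frac{N}{\|N\|_1}-\frac{\bar N}{\|\bar N\|_1}\bigg\|_1\le\frac{2\|N-\bar N\|_1}{\|\bar N\|_1}.
\]

\emph{Loss.} For $x\ge\epsilon$ and $m\in[\gamma/S,1]$ we have $|\log x-\log m|\lesssim\ell\,|x-m|$. Indeed, the logarithm is $(2/m)$-Lipschitz on $[m/2,\infty)$, while for $x<m/2$ the left side is at most $\ell$ and $|x-m|\ge m/2$. Apply this with $x=f_y+\epsilon$ and $m=q_\beta(y)$ in
\[
L(\theta)-L^*-D(\beta)=\E\sum_y\pi(y\mid s_T)\big[\log q_\beta(y)-\log(f_y+\epsilon)\big].
\]
Then~\eqref{eq:lossapprox} follows from~\eqref{eq:pred}.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:ood}}

\begin{proof}
By Lemma~\ref{lem:stage1}, $\Sm(\hat A^{(1)})$ is aligned, which includes the claim about the parents. By Lemma~\ref{lem:stage2}, the final $\beta$ satisfies $\beta\lesssim\ell$ and $e^{-\gamma\beta/2}\le e^{-\ell/2}=\epsilon$. So~\eqref{eq:bias} and~\eqref{eq:lossapprox} give
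\[
|L(\hat\theta)-L^*|\lesssim\epsilon\,\ell^3\log T ,
\]
which proves Theorem~\ref{thm:main}. Applying~\eqref{eq:pred} and the first bound in~\eqref{eq:bias} to $\tilde\pi$ gives $\E_X\|f-\tilde\pi_{s_T}\|_1\lesssim\epsilon\,\ell^2\log T$, which proves Theorem~\ref{thm:ood}.
\end{proof}

\section{Proof of Theorem \ref{thm:small}}\label{app:small}

Theorems~\ref{thm:main} and~\ref{thm:ood} do not depend on this appendix.

\subsection{Stage 1}

We show that $W$ is again aligned. Let $h=\eta_1\beta_0/T$, so that $4T\log T\le\Delta h\tau_1\le8T\log T$. Fix a row $i$ and write $w=W_i$. By~\eqref{eq:updates}, each step adds $hw_j(G_{ij}-w^\top G_i)$ to $A^{(1)}_{ij}$. The bounds~\eqref{eq:margin} hold at every step.

Let $i$ have parent $p$. Suppose that $w_p$ is a largest entry of $w$, as it is initially. By~\eqref{eq:margin}, $G_{ip}-w^\top G_i\ge\Delta(1-w_p)$. For each $j\ne p$, the step therefore increases $A^{(1)}_{ip}-A^{(1)}_{ij}$ by
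\[
h\big[(w_p-w_j)(G_{ip}-w^\top G_i)+w_j(G_{ip}-G_{ij})\big]\ge h\Delta\,w_p(1-w_p).
\]
By induction, $w_p$ stays largest and never decreases. Suppose it ends below $1-1/T$. Then $w_p\in[1/T,1-1/T]$ throughout, so $w_p(1-w_p)\ge1/(2T)$. Every difference then ends at $2\log T$ or more, which gives $1-w_p\le1/T$, a contradiction.

Let $i<T$ be a root, and write the bound in~\eqref{eq:margin} as $\|G_i\|_\infty\le C\epsilon$. Put $\omega=2e^2C\epsilon h\tau_1/i\lesssim\epsilon T\log T/i$. While $\|A_i^{(1)}\|_\infty\le1$, we have $w_j\le e^2/i$, and a step moves each entry by at most $\omega/\tau_1$. If $\omega\le1$, induction gives $\|A^{(1)}_i\|_\infty\le\omega$ throughout, and so $\|W_i-1_i/i\|_1\le2\omega$. If $\omega>1$, this last bound is trivial. Hence $W$ is aligned.

\subsection{Stage 2}

Fix this $W$ and let $F(\beta)=L(\theta)-L^*$. The update is $\beta\gets\beta-\eta_2F'(\beta)/(S-1)$. We use three facts.

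\paragraph{$F$ is smooth.} Take $u=\beta z$ in~\eqref{eq:lse}. The first derivative in $\beta$ is a difference of two weighted means of the numbers $z_i\in[0,1]$, and the second is a difference of two weighted variances. So $|F'|\le1$ and $|F''|\le1/4$. In particular, a step moves $\beta$ by at most $1$.

\paragraph{$F$ is close to $D$.} Let $\beta^*=\ell/\gamma$. By~\eqref{eq:bias} and~\eqref{eq:lossapprox}, there is $\delta=C'\epsilon\ell^3\log T$ with $1\le C'\lesssim1$ such that $|F-D|\le\delta$ on $[0,\beta^*+1]$ and $D\le\delta$ on $[\beta^*,\infty)$.

\paragraph{$D$ decays exponentially.} As functions of $\beta$, the weights satisfy $b'\le-\gamma b/2$, $a'\ge0$, $a+a'=(1-r)\mu(s)\ge\gamma^2/S$ and $a+b\le1$. With $\kappa=\gamma^3/(2S)$, we get
\[
-\rho'=\frac{a'b-ab'}{(a+b)^2}\ge\frac\gamma2\cdot\frac{a+a'}{a+b}\,\rho\ge\kappa\rho .
\]
The divergence $\KL(\pi_s\,\|\,(1-\rho)\pi_s+\rho\mu)$ is nonnegative and convex in $\rho$, and vanishes at $\rho=0$. Hence $D(\beta+t)\le e^{-\kappa t}D(\beta)$ for all $t\ge0$.

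\paragraph{Conclusion.} By Lemma~\ref{lem:stage2}, the first step leaves $\beta$ in $[0,\beta^*+1]$. If $\delta>1$, stop there: $|F|\le D+\delta\lesssim\delta$.

Otherwise let $t=\sqrt\delta\le1$, and stop after the first step at which $D(\beta)\le8t/\kappa$. Until then $D(\beta)>8t/\kappa\ge\delta$, so $\beta<\beta^*$. As in the proof of Landau's inequality, Taylor's theorem bounds the derivative by function values:
\[
tF'(\beta)\le F(\beta+t)-F(\beta)+\frac{t^2}{8}
\le-(1-e^{-\kappa t})D(\beta)+3t^2
\le-\frac{\kappa t}{2}D(\beta)+3t^2\le-t^2 .
\]
Each further step thus raises $\beta$ by at least $\eta_2t/S$ and at most $1$. We stop after at most $2+S\beta^*/(\eta_2t)\lesssim\TT^{1/4}/\eta_2$ steps, at some $\beta\in[0,\beta^*+1]$. There $|F|\le8t/\kappa+\delta\lesssim\sqrt\delta$.

In both cases $|L(\hat\theta)-L^*|\lesssim\delta+\sqrt\delta\lesssim\log T/\TT^{1/5}$. \qed

\end{document}
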